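\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{Th}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{con}{Condition}
\numberwithin{equation}{section}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\bf The best of many sample splits for the conditionally studentized test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The conditionally studentized test (COST) checks a parametric regression on one split of the sample. Its null limit is standard normal for global and local smoothing weights alike. This paper asks how large the statistic can be made, when the model is correct, by drawing $B$ splits of the same data and keeping the best. We treat positive semidefinite weights, with $B$ diverging slowly enough for a Gaussian approximation whose error we bound. The largest value is described, up to lower-order terms, by an explicit functional of the spectrum of the weight. If a fraction $\gamma$ of the sample is used for testing, the smallest one-sided $p$-value is at least $B^{-\gamma^2-(1-\gamma)^2-o(1)}$ with probability tending to one, for every spectrum, and the exponent is sharp. Thus $B$ equal splits count as at most about $\sqrt B$ independent tests. For geometrically decaying eigenvalues the maximum grows only like $(\log B)^{1/4}$, and in finite rank it stays bounded. The lower tail has no such protection. For every fixed spectrum the minimum is of order $-\sqrt{\log B}$, and for a suitable number of equal eigenvalues the Bonferroni test at level $\alpha$ has limiting size at least $\alpha-\alpha^2/\sqrt3$.
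\end{abstract}

\noindent{\it Keywords:} Conditional studentization; extreme values; model checking; $p$-value lottery; sample-splitting.

\section{Introduction}\label{sec1}
Let $Y$ be a response, $\bX\in\mathbb R^q$ a predictor vector, and $g(\btheta,\cdot)$, $\btheta\in\boldsymbol\Theta\subset\mathbb R^p$, a parametric family of regression functions. The hypothesis to be checked is
\begin{equation}\label{h0}
H_0:\ Y=g(\btheta_0,\bX)+\varepsilon,\quad E(\varepsilon|\bX)=0,\quad\text{for some }\btheta_0\in\boldsymbol\Theta .
\end{equation}
Most tests of \eqref{h0} are quadratic forms in the residuals with some weight function $W_n(\bx,\bx')$. Global smoothing tests, such as those of \cite{bierens} and \cite{stute}, keep the weight fixed. Local smoothing tests, such as that of \cite{zheng}, let it concentrate near the diagonal. \cite{liang} introduced the conditionally studentized test (COST), which splits the sample, retains the products of residuals from different parts, and studentizes given one part. It is a regression counterpart of the cross U-statistics of \cite{kim} and \cite{shekhar}. Its null limit is $\mathbf N(0,1)$ for both kinds of weight.

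The value of such a statistic depends on the split. This drawback was noted by \cite{cox}, and \cite{meinshausen} called it the $p$-value lottery. \cite{auerbach} discussed an analyst who exploits it by splitting again, and \cite{ritzwoller} studied how many splits make an average reproducible. Less is known about the dependence between splits. \cite{kim} derived the non-normal limit of a cross-fitted statistic in fixed dimension, and \cite{he} treated the folds of a single partition. \cite{guo} calibrated an aggregate of a fixed number of splits by subsampling. Their method covers the maximum, but it does not say how large the maximum is. For a growing number $B$ of splits, the only bound we know that applies to all weights is the union bound $\sqrt{2\log B}$, which charges each split as much as a new data set.

The current paper determines what re-splitting can achieve for COST under $H_0$. We assume that the weight is positive semidefinite and that $B$ grows slowly with $n$, in the sense of Section~\ref{sec6}. Studentization removes the spectrum of the weight from the law of one split, but the spectrum controls the best of many. We give a formula for the maximum that holds uniformly over all spectra. With a fraction $\gamma$ of the sample used for testing, it has two consequences. First, the maximum never exceeds
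\[
\{1+o_p(1)\}\sqrt{2\{\gamma^2+(1-\gamma)^2\}\log B},
\]
and local smoothing attains this value. Second, global smoothing can resist much better. Polynomially decaying eigenvalues give a strictly smaller constant, exponentially decaying eigenvalues give a smaller power of $\log B$, and a finite rank gives a finite limit. We obtain the exact constant in each case.

The minimum behaves differently. It is of order $-\sqrt{\log B}$ for every fixed spectrum, and it reaches the full union bound when there are about $\gamma\log B/(2-2\gamma)$ equal eigenvalues. The one-sided and two-sided versions of COST therefore respond very differently to re-splitting. The distinction matters because the data analysis of \cite{liang} reports two-sided $p$-values.

Section~\ref{sec2} defines the statistics. Section~\ref{sec3} states the results, and Section~\ref{sec4} evaluates them for four weights. Section~\ref{sec5} discusses their limitations. The conditions are collected in Section~\ref{sec6}, and the proofs follow as Supplementary Material.

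\section{Construction of the statistics}\label{sec2}
\subsection{Notation and the statistic on one split}
Fix $\gamma\in(0,1)$ and write
\[
n_1=\gamma n,\quad n_2=n-n_1,\quad a=\sqrt\gamma,\quad c=\sqrt{1-\gamma},\quad \rho=2\gamma(1-\gamma),\quad L=\log B .
\]
The letter $C$ denotes constants that depend only on $\gamma$.

Let $S$ be a set of $n_1$ indices and $w_{ij}=W_n(\bX_i,\bX_j)$. Fit the model by least squares separately on $S$ and on its complement, and let $\hat e_i$ be the residuals. The statistic of \cite{liang} is
\begin{equation}
\hat V(S)=\frac{1}{\hat\sigma(S)\sqrt{n_1n_2}}\sum_{i\in S}\sum_{j\notin S}\hat e_i\hat e_jw_{ij},
\end{equation}
where $\hat\sigma^2(S)$ is the empirical variance, over $i\in S$, of
\[
\frac{\hat e_i}{\sqrt{n_2}}\sum_{j\notin S}\hat e_j\Big(w_{ij}-\dot g_i^\top\hat\bSigma^{-1}\frac1{n_1}\sum_{l\in S}\dot g_lw_{lj}\Big).
\]
Here $\dot g_i$ is the gradient of $g(\cdot,\bX_i)$ at the full-sample fit, and $\hat\bSigma=n^{-1}\sum_i\dot g_i\dot g_i^\top$. We draw independent uniform splits $S_1,\dots,S_B$ and put $\hat V_b=\hat V(S_b)$.

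Write $W_n(\bx,\bx')=\ip{\phi(\bx)}{\phi(\bx')}$, where $\phi$ takes values in a separable Hilbert space. With $\dot g=\dot g(\btheta_0,\cdot)$, $\bSigma=E\{\dot g(\bX)\dot g(\bX)^\top\}$ and $\Gamma=E\{\phi(\bX)\dot g(\bX)^\top\}$, set
\[
\xi_i=\varepsilon_i\{\phi(\bX_i)-\Gamma\bSigma^{-1}\dot g(\bX_i)\}.
\]
The {\it spectrum} $\lambda=(\lambda_1\ge\lambda_2\ge\cdots\ge0)$ is the sequence of eigenvalues of the covariance operator $\cC$ of $\xi_1$. It may depend on $n$. Throughout, $0<\sum_j\lambda_j<\infty$ and $\|\lambda\|^2=\sum_j\lambda_j^2$.

\subsection{The motivation}
Let $G_j$ and $H_{bj}$ be independent $\mathbf N(0,1)$ variables. The sequence $G$ stands for the data and $H_b$ for the $b$-th split. The two parts of the sample are represented by $x_b=aG+cH_b$ and $y_b=cG-aH_b$. Define
\begin{equation}\label{model}
N_b=\sum_j\lambda_jx_{bj}y_{bj},\qquad A_b^2=\sum_j\lambda_j^2y_{bj}^2,\qquad T_b=N_b/A_b .
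\end{equation}
Since $x_b$ and $y_b$ are independent, $T_b\sim\mathbf N(0,1)$ for every spectrum. Given the data, however, the two parts are tied by $ax_b+cy_b=G$. Hence
\begin{equation}\label{asym}
aT_b=\frac{\sum_j\lambda_jy_{bj}G_j}{A_b}-c\,\frac{\sum_j\lambda_jy_{bj}^2}{A_b}.
\end{equation}
The last fraction is nonnegative. A split with a large $y_b$ thus gives a very negative statistic. A very positive statistic requires instead that $y_b$ be small and that the unit vector $(\lambda_jy_{bj}/A_b)_j$ be aligned with $G$ in many coordinates. This is unlikely when the eigenvalues decay quickly.

\subsection{The spectral functional}
The following functional measures that difficulty. For $u\ge0$ and $\eta>0$ let
\[
D(u,\eta)=1+\eta(2acu+\gamma u^2),\qquad f(u,\eta)=1-\frac1D-\log D+\frac{\eta(\eta-1)u^2}{D},
\]
and define $m_\lambda(L)\ge0$ by
\begin{equation}\label{m}
m_\lambda(L)^2=\sup_{s>0}\ \inf_{\eta>0}\ \frac1\eta\Big\{2L+\sum_jf(s\lambda_j,\eta)\Big\}.
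\end{equation}
The right side lies in $[0,2L]$, as shown in Section~\ref{tilt}. Neither $T_b$ nor $m_\lambda$ changes when $\lambda$ is rescaled.

\section{Asymptotic properties}\label{sec3}
\subsection{The joint null distribution}
Section~\ref{sec6} defines a moment ratio $\kappa_n$ and an error $\delta_n$ due to parameter estimation.

\begin{Th}\label{T1}
Under Conditions~\ref{c1}--\ref{c3}, for all intervals $I_1,\dots,I_B$,
\[
\big|\Pr(\hat V_b\in I_b\text{ for all }b)-\Pr(T_b\in I_b\text{ for all }b)\big|\le C\{B^3(\kappa_n/n)^{1/26}+B\delta_n\}.
\]
\end{Th}

Condition~\ref{c4} says that this bound tends to zero. Under Conditions~\ref{c1}--\ref{c4}, every limit in probability or in distribution stated below for $\max_bT_b$ or $\min_bT_b$ therefore holds for $\max_b\hat V_b$ or $\min_b\hat V_b$.

\subsection{The largest value}
Let $M_B=\max(0,T_1,\dots,T_B)$.

\begin{Th}\label{T2}
As $B\to\infty$, the probability that
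\[
m_\lambda(L-L^{2/3})-2\sqrt{\log L}\ \le\ M_B\ \le\ m_\lambda(L+2\log L)+C\sqrt{\log L}
\]
tends to one, uniformly over all spectra $\lambda$.
\end{Th}

The next theorem gives the worst case and the main classes of spectra.

\begin{Th}\label{T3}
Let $B\to\infty$. In {\rm(b)--(d)} the spectrum is fixed, and $\omega$ is a positive constant.

(a) We have $m_\lambda(L)^2\le2(1-\rho)L$ for all $\lambda$ and $L$. Consequently
\[
\sup_\lambda\Pr\big\{M_B>\sqrt{2(1-\rho)L}+C\sqrt{\log L}\big\}\to0 .
\]
If $\lambda$ varies with $B$ so that $L\lambda_1^2/\|\lambda\|^2\to0$, then $M_B^2/(2L)\stackrel p\to1-\rho$.

(b) If $\lambda_j\sim\omega j^{-r}$ with $r>1$, then $M_B^2/(2L)\stackrel p\to1/\eta_r<1-\rho$, where $\eta_r$ is the unique positive root of $\int_0^\infty f(t^{-r},\eta)\,dt=0$.

(c) If $\log(1/\lambda_j)\sim\omega j^{1/r}$ with $r>0$, then
\[
\gamma M_B^2\Big/\Big\{\frac{(r+1)L}{\omega}\Big\}^{r/(r+1)}\stackrel p\to1 .
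\]

(d) If exactly $d<\infty$ eigenvalues are positive, then $\gamma M_B^2$ increases almost surely to $G_1^2+\dots+G_d^2\sim\chi_d^2$.
\end{Th}

\begin{remark}
By (a), the smallest one-sided $p$-value is at least $B^{-(1-\rho)-o(1)}$ with probability tending to one. The exponent $1-\rho=\gamma^2+(1-\gamma)^2$ is smallest for equal parts, where it is $1/2$. It is $5/8$ for the choice $n_2=n/4$ of \cite{liang}. To first order, the bound equals the maximum of normal variables with common correlation $\rho$ \citep{berman}. It does not follow from a Gaussian comparison, since $(T_b)$ is not a Gaussian vector. Indeed the same bound is false for $(-T_b)$, as we show next.
\end{remark}

\subsection{The smallest value}
\begin{Th}\label{T4}
Let $B\to\infty$.

(a) For every fixed spectrum, $\min_bT_b\le-\{1+o_p(1)\}\sqrt{2(1-\gamma)L}$. Equality holds when the rank is finite.

(b) Let the spectrum consist of $d$ equal positive eigenvalues, with
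\[
d=\frac{\gamma L}{2(1-\gamma)}+o(\sqrt L).
\]
Fix $\alpha>0$ and define $t_B$ by $B\Phi(-t_B)=\alpha$, where $\Phi$ is the standard normal distribution function. Then
\[
\Pr\big(\min_bT_b<-t_B\big)\to1-Ee^{-\alpha\Psi(\zeta)}\ \ge\ \alpha-\frac{\alpha^2}{\sqrt3},
\]
where $\zeta\sim\mathbf N(0,1)$ and $\Psi(z)=(1-\rho)^{-1/2}\exp[-\rho z^2/\{2(1-\rho)\}]$. In particular, $\min_bT_b=-\sqrt{2L}+o_p(1)$.
\end{Th}

\begin{remark}
At $\alpha=0.05$ the limit in (b) is at least $0.0485$, while $B$ independent data sets give $0.0488$. The reason is a reflection. With equal eigenvalues, the component of $G$ along $y_b$ is $c\|y_b\|+aT_b$. It is typically near $c\sqrt d$, and for the stated $d$ an extreme negative $T_b$ moves it to about $-c\sqrt d$. The length of $G$ remains typical, so the extreme value does not require unusual data. A positive $T_b$ can only lengthen this component.
\end{remark}

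\section{Numerical illustrations}\label{sec4}
The numbers here are evaluations of the limits above, not simulations. We take a fixed model and errors of constant variance. The spectrum is then proportional to that of the integral operator of $W_n$, compressed to the orthogonal complement of the $p$ gradient functions. By interlacing, the compression does not change the decay conditions of Theorem~\ref{T3}.

{\it Example 1.} The weight $z(\bx)z(\bx')$ tests for one omitted variable $z$ and has rank one. By Theorem~\ref{T3}(d), re-splitting raises the size of the one-sided $5\%$ test to the limit $\Pr(\chi_1^2>1.645^2\gamma)$. This is $0.245$ for $\gamma=1/2$ and $0.154$ for $\gamma=3/4$. By Theorem~\ref{T4}(a), the size of the two-sided test tends to one.

{\it Example 2.} Take $\exp(-\|\bx-\bx'\|^2/2)$ with $\bX\sim\mathbf N(0,I_q)$. The eigenvalues of this kernel are proportional to $\{(3-\sqrt5)/2\}^{k_1+\dots+k_q}$, $k_i\ge0$ \citep[Section~4.3]{rasmussen}. Theorem~\ref{T3}(c) applies with $r=q$ and $\omega=(q!)^{1/q}\log\{(3+\sqrt5)/2\}$. The best split is of order $(\log B)^{q/(2q+2)}$, so the resistance to re-splitting weakens as predictors are added.

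{\it Example 3.} The Cram\'er--von Mises weight $1-\max(x,x')$, with $X$ uniform on $[0,1]$, falls under Theorem~\ref{T3}(b) with $r=2$. The identity
\[
\int_0^\infty\log(1+b_1u+b_2u^2)u^{-3/2}du=2\pi(b_1+2\sqrt{b_2})^{1/2}
\]
and its derivatives in $b_1,b_2$ reduce the equation for $\eta_2$ to $\eta-2\gamma c\sqrt\eta=1+3\gamma$. The smallest one-sided $p$-value is $B^{-1/\eta_2+o_p(1)}$, with $1/\eta_2\approx0.257$ for $\gamma=1/2$ and $1/\eta_2\approx0.204$ for $\gamma=3/4$.

{\it Example 4.} For a constant regression model, let $W_n$ indicate that two points lie in the same one of $d+1$ equally probable cells. There are $d$ equal eigenvalues. When $d/\log B\to\infty$, the bound of Theorem~\ref{T3}(a) is attained. For $\gamma=3/4$, Theorem~\ref{T4}(b) applies with about $1.5\log B$ cells.

\section{Discussions}\label{sec5}
For a positive semidefinite weight, a misspecification contributes a nonnegative quadratic form to the numerator of COST. This already favors the one-sided test, and the results above add a second reason. Under re-splitting, the smallest one-sided $p$-value decays at a rate strictly slower than $1/B$, whereas the exponent of the Bonferroni correction cannot be improved for the two-sided test uniformly over weights.

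The results have limitations. Theorem~\ref{T2} and Theorem~\ref{T3}(a)--(c) are asymptotic in $\log B$, and they do not supply critical values for a handful of splits. For that purpose the method of \cite{guo} is available. Condition~\ref{c4} allows at most a small power of $n$ splits, so an exhaustive search over all splits is not covered. For the minimum we have identified the extreme cases, but not a formula for each spectrum. Finally, we do not know whether $M_B$ is stochastically dominated, for every $B$ and $\lambda$, by its analogue for normal variables with common correlation $\rho$.

\section{Regularity Conditions}\label{sec6}
The model, the weight and the dimensions $p$ and $q$ may depend on $n$.

\begin{con}\label{c1}
The observations are independent and identically distributed, \eqref{h0} holds, and $\bSigma$ is finite and invertible. The number $n_1=\gamma n$ is an integer. The splits $S_b$ are uniform subsets of size $n_1$, independent of each other and of the data.
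\end{con}

\begin{con}\label{c2}
The weight has the form $W_n(\bx,\bx')=\ip{\phi(\bx)}{\phi(\bx')}$. Moreover $E\|\phi(\bX)\|^2<\infty$, $0<E\|\xi_1\|^2<\infty$, and $\kappa_n=E\ip{\xi_1}{\xi_2}^4/(E\ip{\xi_1}{\xi_2}^2)^2$ is finite.
\end{con}

For a split $S$ let $\bar x=n_1^{-1/2}\sum_{i\in S}\xi_i$ and $\bar y=n_2^{-1/2}\sum_{j\notin S}\xi_j$. Define the linearized statistic by
\[
\hat N=\ip{\bar x}{\bar y},\qquad\hat A^2=\frac1{n_1}\sum_{i\in S}\ip{\xi_i}{\bar y}^2-\frac{\hat N^2}{n_1},\qquad V^0(S)=\hat N/\hat A .
\]
A ratio with zero denominator is read as zero.

\begin{con}\label{c3}
The number $\delta_n\ge0$ satisfies $\Pr\{|\hat V(S)-V^0(S)|>\delta_n\}\le\delta_n$.
\end{con}

\begin{con}\label{c4}
$B^3(\kappa_n/n)^{1/26}+B\delta_n\to0$.
\end{con}

\begin{remark}
Some $B\to\infty$ satisfies Condition~\ref{c4} whenever $\kappa_n=o(n)$ and $\delta_n\to0$. If no parameter is estimated, $\delta_n=0$. The setting of \cite{liang}, namely their Conditions 1--9 with $p^3\log n/n\to0$, is also covered when $\|\phi\|\le1$. Their Condition 9 bounds $\kappa_n$ and keeps $\|\lambda\|$ away from zero and infinity. Their Corollaries 1 and 2 reduce $\hat V$ to $V^0$ with $\hat y=n_2^{-1/2}\sum_{j\notin S}\hat e_j\phi(\bX_j)$ in place of $\bar y$. The fit outside $S$ satisfies $\hat\btheta-\btheta_0=\bSigma^{-1}n_2^{-1}\sum_{j\notin S}\dot g(\bX_j)\varepsilon_j+o_p(n^{-1/2})$ \citep[Theorem~2]{tan}. On expanding $\hat y$, the Taylor remainder is $O_p(p^{3/2}/\sqrt n)$ by their Condition 6, and replacing the empirical version of $\Gamma$ by $\Gamma$ costs $O_p(p/\sqrt n)$. Hence $\|\hat y-\bar y\|=o_p(1)$. Conditioning on the data outside $S$ shows that $\hat N$ and $\hat A$ change by $o_p(1)$. Since $1/\hat A=O_p(1)$ by \eqref{small} and \eqref{smooth} below, one can take $\delta_n\to0$.
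\end{remark}

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

We shall twice use a small-ball bound. If $\|\lambda\|=1$, then $Ee^{-tA_b^2}=\prod_j(1+2t\lambda_j^2)^{-1/2}\le(1+2t)^{-1/2}$. Taking $t=1/(2\epsilon^2)$ gives
\begin{equation}\label{small}
\Pr(A_b\le\epsilon)\le\sqrt e\,\epsilon .
\end{equation}

\section{Proof of Theorem~\ref{T1}}
Rescale so that $\|\lambda\|^2=E\ip{\xi_1}{\xi_2}^2=1$, and write $\kappa=\kappa_n\ge1$. We may assume $\kappa\le n$ and $B<n$. Let $\psi$ be a function on $\mathbb R^{2B}$ whose partial derivatives of orders one to three are bounded by $K$. We first prove, by Lindeberg's replacement method, that
\begin{equation}\label{smooth}
\big|E\psi\{(\hat N_b,\hat A_b^2)_b\}-E\psi\{(N_b,A_b^2)_b\}\big|\le CKB^3\sqrt{\kappa/n}.
\end{equation}

{\it Step 1.} Put $\tilde A_b^2=1+n_2^{-1}\sum_{i\ne j;\,i,j\notin S_b}\ip{\xi_i}{\cC\xi_j}$. Jensen's inequality gives $E\ip{\xi_1}{\cC\xi_1}^2\le\kappa$, and hence $E\ip{\xi_i}{\bar y}^4\le3\kappa$ for $i\in S$. Given $\bar y$, the average in $\hat A^2$ has mean $\ip{\bar y}{\cC\bar y}$. The diagonal part of this quadratic form has mean one and variance at most $\kappa/n_2$. Also $E\hat N^2=1$. Therefore $E|\hat A_b^2-\tilde A_b^2|\le C\sqrt{\kappa/n}$.

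{\it Step 2.} Fix the splits. The vector $(\hat N_b,\tilde A_b^2)_b$ is affine in each $\xi_i$. Replace the $\xi_i$, one at a time, by independent centered Gaussian vectors $\xi_i^*$ with covariance $\cC$. Let $(z_j)$ be any of the hybrid sequences. The part of a coordinate that involves $z_i$ has the form $U=n^{-1}\sum_{j\ne i}t_j\ip{z_i}{\cC^hz_j}$, with $h\in\{0,1\}$ and $|t_j|\le C$. We have
\[
E\ip{z_i}{\cC z_i}^2\le3\kappa,\qquad E\ip{z_i}{z_j}^4\le9\kappa,\qquad E\ip{z_i}{\cC z_j}^4\le9\kappa^2,
\]
the last by the Cauchy--Schwarz inequality. Given $z_i$, the terms of $U$ are independent and centered. Since $\cC$ has operator norm at most one,
\[
EU^2\le C/n,\qquad EU^4\le C(\kappa n^{-2}+\kappa^2n^{-3})\le C\kappa n^{-2}.
\]
Thus $E|U|^3\le C\sqrt\kappa\,n^{-3/2}$. In the Taylor expansion of $\psi$ about $z_i=0$, the terms of order at most two have the same mean for $\xi_i$ and $\xi_i^*$. The $n$ replacements therefore cost at most $CKB^3\sqrt{\kappa/n}$. Restoring the diagonal changes $\tilde A_b^2$ to $\ip{\bar y_b}{\cC\bar y_b}$, with mean absolute error at most $Cn^{-1/2}$.

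{\it Step 3.} Write $\xi^*(v)=\sum_iv_i\xi_i^*$, $v_0=\mathbf 1/\sqrt n$ and $v_b=(\mathbf 1_{S_b}-\gamma\mathbf 1)/(ac\sqrt n)$. Then $\bar x_b=\xi^*(av_0+cv_b)$ and $\bar y_b=\xi^*(cv_0-av_b)$. For $b\ge1$ the $v_b$ are unit vectors orthogonal to $v_0$, and $E\ip{v_b}{v_{b'}}^2=1/(n-1)$ for $b\ne b'$. Let $\Omega$ be their Gram matrix. The polar decomposition gives orthonormal $v_1',\dots,v_B'$, orthogonal to $v_0$, such that
\[
\sum_b\|v_b-v_b'\|^2=\|\Omega^{1/2}-I\|_F^2\le\|\Omega-I\|_F^2 .
\]
The right side has mean at most $B^2/(n-1)$. For a matrix $M$ of trace zero,
\[
E\Big(\sum_{i,j}M_{ij}\ip{\xi_i^*}{\cC^h\xi_j^*}\Big)^2\le2\|M\|_F^2 .
\]
Replacing $v_b$ by $v_b'$ changes each coordinate by such a form, with $\|M\|_F\le2\|v_b-v_b'\|$. This costs at most $CKB^2/\sqrt n$. After the replacement, the vector has exactly the law of $(N_b,A_b^2)_b$. This proves \eqref{smooth}.

{\it Step 4.} Let $\epsilon=(\kappa/n)^{1/26}$. Take $\chi_b(x,y)=\chi^{(1)}(y)\chi_b^{(2)}(x/\sqrt y)$, with smooth factors taking values in $[0,1]$. The first factor is zero for $y\le\epsilon^2$ and one for $y\ge4\epsilon^2$. The second vanishes unless $|t|\le2/\epsilon$ and $\operatorname{dist}(t,I_b^c)>\delta_n$. It equals one if $|t|\le1/\epsilon$ and $\operatorname{dist}(t,I_b^c)\ge\delta_n+\epsilon$. The factors can be chosen so that $\psi=\prod_b\chi_b$ has $K\le C\epsilon^{-12}$. By Condition~\ref{c3}, \eqref{smooth}, \eqref{small} and $T_b\sim\mathbf N(0,1)$,
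\[
\Pr(\hat V_b\in I_b\text{ for all }b)\ge\Pr(T_b\in I_b\text{ for all }b)-CB(\epsilon+\delta_n)-CB^3\epsilon .
\]
For the complementary event, construct $\chi_b$ with $I_b$ and $I_b^c$ interchanged and use $\psi=1-\prod_b(1-\chi_b)$. This gives the reverse inequality. \qed

\section{A change of measure that fixes the data}\label{tilt}
Drop the index $b$. For $s>0$ put $u_j=s\lambda_j$ and
\begin{equation}\label{Q}
Q_s=2sN-s^2A^2=T^2-(T-sA)^2 .
\end{equation}
If $Q_s>0$, then $T\ge\sqrt{Q_s}$. If $T>0$, then $Q_s=T^2$ at $s=T/A$. This way of linearizing a self-normalized ratio comes from the large deviation theory of \cite{shao}. We tilt the law of the split and leave that of the data unchanged, as is done with codewords in lossy source coding \citep{dembo}.

Let $k=c/a$ and $z_j=y_j/a$. Given $G$, the $z_j$ are independent $\mathbf N(kG_j,1)$, and
\[
Q_s=\sum_j\{2u_jG_jz_j-(2acu_j+\gamma u_j^2)z_j^2\}.
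\]
Write $D_j=D(u_j,\eta)$, $F_s(\eta)=\sum_jf(u_j,\eta)$ and
\[
\mu_j=\frac{k+\eta u_j}{D_j},\qquad R_j=D_j\mu_j^2-k^2=\frac{\eta u_j\{2ac+(\eta-c^2)u_j\}}{D_j}.
\]
Then $f(u_j,\eta)=R_j-\log D_j$. Gaussian integration gives
\begin{equation}\label{mgf}
2\log E(e^{\eta Q_s/2}|G)=\sum_j(R_jG_j^2-\log D_j)=F_s(\eta)+\eta\Delta,\qquad\Delta=\sum_j\frac{R_j}\eta(G_j^2-1).
\end{equation}
Dominated convergence justifies the infinite product, because the $j$-th term of $Q_s$ is at most $u_jG_j^2/(2ac)$. By \eqref{mgf}, $F_s$ is strictly convex with $F_s(0)=0$, and so is $f(u,\cdot)$ for $u>0$. Jensen's inequality gives $F_s(\eta)/\eta\ge EQ_s=-s^2\|\lambda\|^2$. Together with $f(u,1)\le0$, this shows that \eqref{m} lies in $[0,2L]$.

Let $\nu=\nu_{s,\eta}$ have density $e^\ell$, where $\ell=\{\eta Q_s-F_s(\eta)-\eta\Delta\}/2$. Under $\nu$ the law of $G$ is unchanged, and $z_j=\mu_jG_j+D_j^{-1/2}e_j$ with independent standard normal $e_j$. Direct calculation gives
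\begin{align}
\beta_j&:=E_\nu(u_jx_jy_j)=\eta u_j^2\{1-\rho+ac(c^2+\eta)u_j+\gamma\eta u_j^2\}/D_j^2,\label{beta}\\
\tau_j&:=E_\nu(u_j^2y_j^2)=\gamma u_j^2(\mu_j^2+1/D_j),\label{tau}\\
\cK_s(\eta)&:=E_\nu\ell=\tfrac12\{\eta F_s'(\eta)-F_s(\eta)\}=\tfrac12\sum_j\{(\mu_j-k)^2+\log D_j-1+1/D_j\}.\label{KL}
\end{align}
With $\beta=\sum_j\beta_j$ and $\tau=\sum_j\tau_j$, we have $F_s'(\eta)=E_\nu Q_s=2\beta-\tau$.

\begin{lemma}\label{L1}
Let $L>0$ and $\eta_0=\gamma^2/64$.

(i) The equation $\cK_s(\eta)=L$ has a unique root $\eta(s)$, which attains the infimum in \eqref{m}. For $\eta\ge\eta(s)$ we have $\{2L+F_s(\eta)\}/\eta\le2\beta-\tau$, with equality at $\eta(s)$.

(ii) If $\cK_s(\eta)\le L$, then $\beta\le m_\lambda(L)\sqrt\tau$, and hence $2\beta-\tau\le m_\lambda(L)^2$.

(iii) If $\eta\le\eta_0$, then $\beta\le\tau/4$.

(iv) If $\eta\ge\eta_0$, then $\tau_j\le C$, $|R_j|/\eta\le C\sqrt{\tau_j}$, $\Var_\nu(Q_s)\le C\tau$ and $\Var_\nu(\ell)\le C\cK_s(\eta)$.
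\end{lemma}

\begin{proof}
(i) By strict convexity and \eqref{KL}, $\cK_s$ increases continuously from $0$ to $\infty$. The derivative of $\{2L+F_s(\eta)\}/\eta$ is $2\{\cK_s(\eta)-L\}/\eta^2$. The stated inequality is a rearrangement of $\cK_s(\eta)\ge L$.

(ii) Apply the entropy inequality given $G$ and average over $G$. This gives $\eta'E_\nu Q_{s'}\le2\cK_s(\eta)+F_{s'}(\eta')$ for all $s',\eta'>0$. Thus $E_\nu Q_{s'}\le m_\lambda(L)^2$ for all $s'$. At $s'=s\beta/\tau$ the left side equals $\beta^2/\tau$.

(iii) We have $\beta_j\le\eta u_j^2(D_j+acu_j)/D_j^2$, $\tau_j\ge\gamma u_j^2/D_j$ and $D_j\ge2a\sqrt\eta\,u_j$. So $\beta_j\le\tau_j(\eta+\sqrt\eta)/\gamma\le\tau_j/4$.

(iv) The bounds $D_j\ge\max(1,2ac\eta u_j,\gamma\eta u_j^2)$ show that $\mu_j$, $u_j\mu_j$ and $u_j^2/D_j$ are at most $C$. Hence $\tau_j\le C$, and $|R_j|/\eta\le2u_j\mu_j+u_j^2/D_j\le C\sqrt{\tau_j}$. Under $\nu$ the pairs $(x_j,y_j)$ are independent and centered Gaussian, and $x_j=G_j/a-cz_j$ has variance at most $C$. Therefore $\Var_\nu(Q_s)\le C\sum_j(\tau_j+\tau_j^2)\le C\tau$. Finally,
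\[
2\ell=\sum_j\big[\log D_j+\{(\mu_j-k)G_j+D_j^{-1/2}e_j\}^2-e_j^2\big],
\]
so that
\[
\Var_\nu(\ell)=\sum_j\big\{\tfrac12(\mu_j-k)^4+(\mu_j-k)^2/D_j+\tfrac12(1-1/D_j)^2\big\}.
\]
Compare this with \eqref{KL}, using $(1-1/D)^2/2\le\log D-1+1/D$ for $D\ge1$.
\end{proof}

\section{Proof of Theorem~\ref{T2}}
Normalize $\|\lambda\|=1$. No bound below depends on $\lambda$.

{\it Upper bound.} Let $L'=L+2\log L$ and $m=m_\lambda(L')$, and use Lemma~\ref{L1} with $L'$. By \eqref{small}, $EA_b^2=1$ and normality of $T_b$, with probability tending to one we have $B^{-2}\le A_b\le B$ and $T_b\le2\sqrt L$ for all $b$. On this event, $T_b\ge1$ implies $T_b/A_b\in[B^{-1},B^3]$. Cover this interval by a geometric grid $\mathcal G$ of ratio $1+L^{-1/2}$, which has $O(L^{3/2})$ points. By \eqref{Q}, if $M_B\ge1$, then
\begin{equation}\label{grid}
M_B^2\le4+\max_{s\in\mathcal G}\max_{b\le B}Q_{s,b}.
\end{equation}

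For $s\in\mathcal G$ take $\eta=\max\{\eta(s),\eta_0\}$. By \eqref{mgf} and Markov's inequality given $G$,
\[
\max_bQ_{s,b}\le\{2L'+F_s(\eta)\}/\eta+\Delta\le2\beta-\tau+\Delta
\]
outside an event of probability $Be^{-L'}=L^{-2}$. Next, $\log Ee^{t(G_1^2-1)}\le t^2/(1-2|t|)$ for $|t|<1/2$. As in \cite{laurent}, this yields
\[
\Pr\Big\{\sum_jt_j(G_j^2-1)>2\|t\|_2\sqrt x+2\|t\|_\infty x\Big\}\le e^{-x}.
\]
Take $x=2\log L$ and use Lemma~\ref{L1}(iv). With $K=C\sqrt{\log L}$, we get $\Delta\le K\sqrt\tau+K^2$ outside an event of probability $L^{-2}$.

By Lemma~\ref{L1}(ii) and (iii), either $\beta\le m\sqrt\tau$ or $\beta\le\tau/4$. In both cases, maximizing over $\tau$ gives $2\beta-\tau+K\sqrt\tau\le(m+K)^2$. The exceptional probabilities sum to $O(L^{-1/2})$ over $\mathcal G$. Hence \eqref{grid} gives $M_B^2\le4+(m+K)^2+K^2$ with probability tending to one.

{\it Lower bound.} Now let $L'=L-L^{2/3}$, $m=m_\lambda(L')$ and $K=\sqrt{\log L}$. We may assume $m>2K\ge2$. Choose $s$ for which the infimum in \eqref{m}, with $L'$ in place of $L$, is at least $m^2-1$. Take $\eta=\eta(s)$. Then
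\[
E_\nu\ell=L',\qquad E_\nu Q_s=2\beta-\tau\ge m^2-1>0 .
\]
Lemma~\ref{L1}(iii) forces $\eta>\eta_0$, and Lemma~\ref{L1}(ii) forces $\sqrt\tau\le2m$. By Lemma~\ref{L1}(iv), $\Var_\nu(Q_s)\le Cm^2$ and $\Var_\nu(\ell)\le CL$. Chebyshev's inequality shows that
\[
\mathcal E=\{Q_s\ge m^2-2mK,\ \ell\le L-L^{2/3}/2\}
\]
has $\nu(\mathcal E)\ge1-C/\log L$.

The law of $G$ is the same under $\nu$ and $\Pr$. So, with probability tending to one, $\nu(\mathcal E|G)\ge1/2$, and then $\Pr(\mathcal E|G)\ge(2B)^{-1}\exp(L^{2/3}/2)$. The splits are independent given $G$. Thus $\mathcal E$ occurs for some $b\le B$ with probability tending to one. For that split, $T_b\ge(m^2-2mK)^{1/2}\ge m-2K$. \qed

\section{Proof of Theorem~\ref{T3}}
For (a)--(c) it suffices, by Theorem~\ref{T2}, to prove the corresponding statements about $m_\lambda(L)$. Below, $\epsilon\in(0,1)$ is arbitrary.

(a) Take $\eta=1/(1-\rho)$ and $x=2ac\eta u$. Then $\eta(\eta-1)u^2=x^2/2$, and
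\[
Df=\frac{x^2}2-h(D),\qquad h(D)=D\log D-D+1,\qquad D=1+x+\frac{x^2}{4\eta c^2}.
\]
Since $1/(\eta c^2)=2c^2+c^{-2}-2\ge2\sqrt2-2>2/3$, we have $D\ge D_0(x):=1+x+x^2/6$. The inequality $(1+x/3)^3\ge D_0(x)$ says that $(\log D_0)'\ge(1+x/3)^{-2}$. Integration gives $\log D_0\ge x/(1+x/3)$, that is, $\{h(D_0)\}'\ge x$. Hence $h(D)\ge h(D_0)\ge x^2/2$. So $f(u,\eta)\le0$ for all $u\ge0$, and \eqref{m} gives $m_\lambda(L)^2\le2(1-\rho)L$.

For the last assertion take $\eta=1$ and $s^2\|\lambda\|^2=2(1-\epsilon)L/(1-\rho)$. Then $\max_ju_j\to0$, and \eqref{beta}--\eqref{KL} give
\[
\beta\sim(1-\rho)s^2\|\lambda\|^2,\qquad\tau\sim s^2\|\lambda\|^2,\qquad\cK_s(1)\sim\tfrac12(1-\rho)s^2\|\lambda\|^2=(1-\epsilon)L .
\]
By Lemma~\ref{L1}(ii), $m_\lambda(L)^2\ge\beta^2/\tau\sim2(1-\epsilon)(1-\rho)L$.

(b) Put $J(\eta)=\int_0^\infty f(t^{-r},\eta)dt$. For fixed $\eta$, $|f(u,\eta)|$ is bounded by a multiple of $\log(1+u^2)$. So $J$ is finite, convex and differentiable, with $J(0)=0$. By dominated convergence, $F_s(\eta)/(\omega s)^{1/r}\to J(\eta)$ as $s\to\infty$. By convexity the derivatives converge as well.

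Part (a) and $f(\infty,\eta)=-\infty$ give $J\{1/(1-\rho)\}<0$. Moreover,
\begin{equation}\label{lim}
f(u,\eta)/\eta\uparrow u/(2ac+\gamma u)\qquad\text{as }\eta\to\infty,
\end{equation}
so $J$ is eventually positive. Thus $J$ has a unique positive root $\eta_r>1/(1-\rho)$, it is negative on $(0,\eta_r)$, and $J'(\eta_r)>0$.

For $\eta<\eta_r$ we have $\sup_sF_s(\eta)<\infty$, and therefore $\limsup m_\lambda(L)^2/(2L)\le1/\eta$. Conversely, choose $s$ with $(\omega s)^{1/r}=2(1-\epsilon)L/\{\eta_rJ'(\eta_r)\}$. By \eqref{KL}, $\cK_s(\eta_r)\sim(1-\epsilon)L$. Lemma~\ref{L1}(ii) then gives $m_\lambda(L)^2\ge F_s'(\eta_r)\sim2(1-\epsilon)L/\eta_r$.

(c) Put $d(s)=(\omega^{-1}\log s)^r$ and $d_L=\{(r+1)L/\omega\}^{r/(r+1)}$. As $s\to\infty$, we have $u_j\to\infty$ uniformly over $j\le(1-\epsilon)d(s)$, while $\sum_{j>(1+\epsilon)d(s)}u_j\to0$. Consequently
\begin{equation}\label{count}
\sum_j\psi(u_j)=\{\psi(\infty)+o(1)\}d(s)
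\end{equation}
whenever $\psi(u)=O\{\min(u,1)\}$ has a limit at infinity. For fixed $\eta$, both $-f(u_j,\eta)/2$ and the $j$-th term of $\cK_s(\eta)$ equal $\log^+u_j+O\{\min(u_j,1)\}$. Hence
\begin{equation}\label{cost}
-\tfrac12F_s(\eta)\sim\cK_s(\eta)\sim\sum_j\log^+u_j\sim\frac{\omega\,d(s)^{1+1/r}}{r+1}=L\,\{d(s)/d_L\}^{1+1/r}.
\end{equation}

Let $d(s_+)=(1+\epsilon)d_L$. The function $f(u,1)=1-1/D-\log D$ decreases in $u$. For large $L$ and $s\ge s_+$, \eqref{cost} thus gives $2L+F_s(1)\le2L+F_{s_+}(1)<0$. For $s\le s_+$, let $\eta\to\infty$ in \eqref{m}. By \eqref{lim} and \eqref{count}, the infimum is at most
\[
\sum_j\frac{s_+\lambda_j}{2ac+\gamma s_+\lambda_j}\sim\frac{(1+\epsilon)d_L}\gamma .
\]
This proves $\limsup\gamma m_\lambda(L)^2/d_L\le1$.

For the lower bound fix $\eta>1$ and take $d(s)=(1-\epsilon)d_L$. By \eqref{cost}, $\cK_s(\eta)\le L$ for large $L$. By \eqref{beta} and \eqref{tau}, $2\beta_j-\tau_j\to1/\gamma-1/\eta$ as $u_j\to\infty$. Lemma~\ref{L1}(ii) and \eqref{count} give $m_\lambda(L)^2\ge\{1/\gamma-1/\eta+o(1)\}(1-\epsilon)d_L$. Now let $\eta\to\infty$ and $\epsilon\to0$.

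(d) Work in $\mathbb R^d$. By \eqref{asym}, $aT_b\le\|G\|$. At $y_j=\epsilon G_j/\lambda_j$, the right side of \eqref{asym} tends to $\|G\|$ as $\epsilon\downarrow0$. It is continuous in $y\ne0$. Given $G$, the $y_b$ are independent with a positive density, so they are almost surely dense. Hence $\sup_baT_b=\|G\|$ almost surely. \qed

\section{Proof of Theorem~\ref{T4}}
(a) Select the split that maximizes $|H_{b1}|$, and call the maximum $H^*$. Then $H^*/\sqrt{2L}\stackrel p\to1$. The selection does not affect the law of $G$ or of the other coordinates of $H_b$. For this split,
\[
N_b=-ac\lambda_1(H^*)^2+O_p(H^*),\qquad A_b=a\lambda_1H^*+O_p(1),
\]
so $T_b=-cH^*+O_p(1)$. In finite rank $d$, we also have $|T_b|\le\|x_b\|\le a\|G\|+c\|H_b\|$, with norms taken in $\mathbb R^d$. Since $\max_b\|H_b\|/\sqrt{2L}\stackrel p\to1$, equality follows.

(b) Work in $\mathbb R^d$ with one split. Here $T=\ip xy/\|y\|$. Decomposing $G=ax+cy$ along $y$ gives
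\[
\|G\|^2=\gamma U+(c\|y\|+aT)^2,
\]
where $U\sim\chi_{d-1}^2$, $\|y\|^2\sim\chi_d^2$ and $T$ are independent. Put $\zeta_d=(\|G\|^2-d)/\sqrt{2d}$. By the local limit theorem for $\chi_d^2$, the density $p_d$ of $\zeta_d$ converges in $L^1$ to the $\mathbf N(0,1)$ density.

Now condition on $T<-t_B$. We have $t_B=\sqrt{2L}+o(1)$ and $T=-t_B+o_p(1)$. The choice of $d$ then gives $aT=-2c\sqrt d+o_p(1)$. With $r_d=\|y\|-\sqrt d\stackrel d\to\mathbf N(0,1/2)$, it follows that $c\|y\|+aT=-c(\sqrt d-r_d)+o_p(1)$. Therefore
\[
\zeta_d=\gamma\frac{U-d}{\sqrt{2d}}+\{-\sqrt2\,c^2r_d+o_p(1)\}.
\]
The first term converges in total variation to $\mathbf N(0,\gamma^2)$. The second is independent of the first and converges weakly to $\mathbf N(0,c^4)$. So the conditional density $\tilde p_d$ of $\zeta_d$ converges in $L^1$ to the $\mathbf N(0,1-\rho)$ density, which is $\Psi$ times the standard normal density.

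By rotation invariance, $\pi(G)=\Pr(T<-t_B|G)$ depends only on $\zeta_d$. Bayes' formula gives $B\pi(G)=\alpha\tilde p_d(\zeta_d)/p_d(\zeta_d)$. Since $\Psi$ is bounded,
\[
E|B\pi(G)-\alpha\Psi(\zeta_d)|=\alpha\int|\tilde p_d-\Psi p_d|\to0 .
\]
Hence $\Pr(\min_bT_b\ge-t_B)=E\{1-\pi(G)\}^B\to Ee^{-\alpha\Psi(\zeta)}$. The inequality in the theorem follows from $1-e^{-x}\ge x-x^2/2$, $E\Psi(\zeta)=1$ and $E\Psi(\zeta)^2=(1-\rho^2)^{-1/2}\le2/\sqrt3$. Finally, $t_B=\sqrt{2L}+o(1)$ for every $\alpha$, and $1-Ee^{-\alpha\Psi(\zeta)}$ tends to $0$ as $\alpha\to0$ and to $1$ as $\alpha\to\infty$. This gives $\min_bT_b=-\sqrt{2L}+o_p(1)$. \qed

\begin{thebibliography}{99}
\bibitem[Auerbach et~al.(2024)]{auerbach} E. Auerbach, A. Liang, K. Okumura and M. Tabord-Meehan. Testing the fairness-accuracy improvability of algorithms. arXiv:2405.04816, 2024.
\bibitem[Berman(1962)]{berman} S. M. Berman. Equally correlated random variables. {\it Sankhy\=a A}, 24:155--156, 1962.
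\bibitem[Bierens(1982)]{bierens} H. J. Bierens. Consistent model specification tests. {\it Journal of Econometrics}, 20:105--134, 1982.
\bibitem[Cox(1975)]{cox} D. R. Cox. A note on data-splitting for the evaluation of significance levels. {\it Biometrika}, 62:441--444, 1975.
\bibitem[Dembo and Kontoyiannis(2002)]{dembo} A. Dembo and I. Kontoyiannis. Source coding, large deviations, and approximate pattern matching. {\it IEEE Transactions on Information Theory}, 48:1590--1615, 2002.
\bibitem[Guo and Shah(2025)]{guo} F. R. Guo and R. D. Shah. Rank-transformed subsampling: inference for multiple data splitting and exchangeable $p$-values. {\it Journal of the Royal Statistical Society, Series B}, 87:256--286, 2025.
\bibitem[He and Yan(2026)]{he} E. He and Z. Yan. Non-normal limits and joint calibration of cross-fitted heterogeneity tests. arXiv:2611.15333, 2026.
\bibitem[Kim and Ramdas(2024)]{kim} I. Kim and A. Ramdas. Dimension-agnostic inference using cross U-statistics. {\it Bernoulli}, 30:683--711, 2024.
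\bibitem[Laurent and Massart(2000)]{laurent} B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. {\it Annals of Statistics}, 28:1302--1338, 2000.
\bibitem[Liang et~al.(2023)]{liang} F. Liang, C. Wang, J. Huang and L. Zhu. The conditionally studentized test for high-dimensional parametric regressions. arXiv:2303.02840, 2023.
\bibitem[Meinshausen et~al.(2009)]{meinshausen} N. Meinshausen, L. Meier and P. B\"uhlmann. $p$-values for high-dimensional regression. {\it Journal of the American Statistical Association}, 104:1671--1681, 2009.
\bibitem[Rasmussen and Williams(2006)]{rasmussen} C. E. Rasmussen and C. K. I. Williams. {\it Gaussian Processes for Machine Learning}. MIT Press, 2006.
\bibitem[Ritzwoller and Romano(2023)]{ritzwoller} D. M. Ritzwoller and J. P. Romano. Reproducible aggregation of sample-split statistics. arXiv:2311.14204, 2023.
\bibitem[Shao(1997)]{shao} Q.-M. Shao. Self-normalized large deviations. {\it Annals of Probability}, 25:285--328, 1997.
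\bibitem[Shekhar et~al.(2022)]{shekhar} S. Shekhar, I. Kim and A. Ramdas. A permutation-free kernel two-sample test. arXiv:2211.14908, 2022.
\bibitem[Stute(1997)]{stute} W. Stute. Nonparametric model checks for regression. {\it Annals of Statistics}, 25:613--641, 1997.
\bibitem[Tan and Zhu(2022)]{tan} F. Tan and L. Zhu. Integrated conditional moment test and beyond: when the number of covariates is divergent. {\it Biometrika}, 109:103--122, 2022.
\bibitem[Zheng(1996)]{zheng} J. X. Zheng. A consistent test of functional form via nonparametric estimation techniques. {\it Journal of Econometrics}, 75:263--289, 1996.
\end{thebibliography}
\end{document}
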